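# Active information, ordered symptoms and the limits of bias correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much testing bias can be removed from a prevalence estimate when willingness to be tested is known to increase with symptoms but is otherwise unknown. Symptom profiles may be partially ordered in any way, the testing rate may vanish, and nothing is assumed about who is infected. Up to logarithmic factors, the unavoidable bias equals a combinatorial quantity, the relative *block width* of the population. Post-stratification attains it, with strata supplied by a block version of Dilworth's theorem. The result also covers data missing not at random, and it gives the active information that survives every correction. For $d$ finely graded symptom scales and rare testing, the exact minimax error is found. If at least $n$ tests are expected, it is of order $n^{-1/2}$ for $d\le2$ and $(n\log n)^{-1/d}$ for $d\ge3$. Reweighting attains the latter rate only if some weights are negative.

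## 1. Introduction

The No Free Lunch Theorems say that a systematic advantage over blind search must be paid for with knowledge (Wolpert and Macready, 1997). Active information measures that advantage as a log ratio of probabilities (Dembski and Marks, 2009). Hössjer et al. (2022) applied it to voluntary testing, where self-selection adds active information to a prevalence estimate and bias correction subtracts it. They showed that the two amounts cancel when data are missing at random within a fixed number of large symptom classes of known size. They proposed several laboratories, and data missing not at random, as extensions.

Once several symptoms and a laboratory are recorded, most classes contain no tested individual, and that correction is unavailable. What remains is the premise behind it and behind the correction of Díaz-Pachón and Rao (2021): stronger symptoms make testing more likely. How much bias correction does this knowledge buy?

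Earlier work covers other kinds of knowledge. Without any structure, uniformly consistent correction is impossible (Robins and Ritov, 1997). Restrictions on how selection depends on the outcome give bounds (Aronow and Lee, 2013; Manski and Molinari, 2021; Bücker, 2026). For $S$ unordered classes and sampling probabilities bounded away from zero, Zeng et al. (2024) placed the minimax error between $n^{-1/2}+S/(n\log n)$ and $n^{-1/2}+S/n$. Probabilities that are monotone in one covariate or one index were treated by Qin et al. (2019) and Xu and Otsu (2022).

Here the question is answered, up to logarithmic factors, for every partial order and every testing rate up to one half (Theorem 2). For several laboratories and $d$ symptom scales, it is answered up to constants (Theorem 3). The resulting rates are much faster than the rate $n^{-1/(2d)}$ at which a monotone function of $d\ge2$ variables can itself be estimated (Han et al., 2019).

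Several tools are borrowed. Chebyshev polynomials and moment matching are used as in Wu and Yang (2019). Estimating an inverse probability by a waiting time goes back to Haldane (1945). The proof of Theorem 1 starts from an auxiliary order of Fox and Pham (2024), who find one chain of large sets or one incomparable family, whereas here nearly the whole population must be partitioned. Isolating a unique random predecessor is an idea from monotonicity testing (Chen et al., 2017).

## 2. Testing bias under ordered symptoms

Consider a population $\mathcal X$ of size $N$ with infected subset $A$. Write $y_x=1\{x\in A\}$, so that the prevalence is $p_0=N^{-1}\sum_xy_x$. Each individual has a profile $s(x)$ in a partially ordered set, and $x\preceq z$ means $s(x)\preceq s(z)$. Individuals with the same profile form a *class*.

The testing indicators $T_x$ are independent, with $P(T_x=1)=\pi_x$. The data are the profiles and the pairs $(T_x,T_xy_x)$. It is enough to know the class sizes and the profiles of the tested, since individuals can be labelled at random within classes.

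Fix $0<\varepsilon\le1/2$ and $0\le\gamma\le1-\varepsilon$, and suppose that $n=\varepsilon N\ge3$. The model consists of all pairs $(A,\pi)$ such that
$$
\varepsilon\le\pi_x\le1,\qquad (1-\gamma)\pi_x\le\pi_z\quad\text{whenever }x\preceq z. \tag{1}
$$
Thus $n$ is a lower bound on the expected number of tests. If $\gamma=0$, willingness is monotone and constant within classes. If $\gamma>0$, it may depend on infection status within a class. Incomparable individuals are not restricted relative to each other.

For an estimator $\hat p_0$ with values in $[0,1]$, the active information after correction is $I^+=\log\{E(\hat p_0)/p_0\}$, as in Hössjer et al. (2022). The limits of correction are
$$
\mathrm{Bias}^*=\inf_{\hat p_0}\sup_{A,\pi}|E(\hat p_0)-p_0|,\qquad
\mathrm{RMSE}^*=\inf_{\hat p_0}\sup_{A,\pi}\{E(\hat p_0-p_0)^2\}^{1/2}.
$$
The letters $c$ and $C$ denote positive constants that may change between appearances. They are absolute in Section 3.

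## 3. Active information after optimal bias correction

Call two sets *incomparable* if no member of one is comparable with a member of the other. For an integer $k\ge1$, the **block width** is
$$
b(k)=\max\Big\{\sum_j|D_j|:\ D_1,D_2,\ldots\subset\mathcal X\text{ pairwise incomparable},\ |D_j|\le k\Big\}.
$$
In particular, $b(1)$ is the ordinary width. Shrinking each $D_j$ shows that $b(tk)\le t\,b(k)$ for integers $t\ge1$.

A *$k$-block chain* is a sequence of disjoint sets $B_1,\ldots,B_t$ of size $k$ such that $x\preceq z$ whenever $x\in B_i$, $z\in B_j$ and $i<j$. Let $\chi(k)$ be the minimum of $qk+|B_0|$ over all partitions of $\mathcal X$ into $q$ such chains and a remainder $B_0$. The theorem of Dilworth (1950) says that $\chi(1)=b(1)$. It persists approximately for every block size.

**Theorem 1.** *For every population with $N\ge3$ and every $k\ge1$,*
$$
b(k)\le\chi(k)\le C\,b(k)\log^3N .
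$$

Put $K=\lceil2\varepsilon^{-1}\log n\rceil$, and take a partition with $qK+|B_0|\le C\,b(K)\log^3N$. Let $N_{TB}$ and $N_{TB1}$ be the numbers of tests and positive tests in a block $B$. Using the blocks as strata gives
$$
\hat p_0^{\,\mathrm{str}}=\sum_{B\ne B_0}\frac KN\,\frac{N_{TB1}}{N_{TB}},\qquad 0/0=0. \tag{2}
$$

**Theorem 2.** *Let $k=\lceil1/(\varepsilon\log n)\rceil$ and $\beta=b(k)/N$. If no class has more than $k$ members, then*
$$
c(\gamma+\beta)\le\mathrm{Bias}^*\le\gamma+C\beta\log^6N, \tag{3}
$$
$$
c(n^{-1/2}+\gamma+\beta)\le\mathrm{RMSE}^*\le(2/n)^{1/2}+\gamma+C\beta\log^6N. \tag{4}
$$
*The estimator (2) satisfies both upper bounds, whatever the class sizes.*

The error thus has three sources: sampling noise, departures from monotonicity, and the shape of the order. The last one determines how rare a disease can be before its active information cannot be removed.

**Corollary 1.** *In Theorem 2, let $\gamma=0$ and $1/n\le p_*\le1/4$. For every estimator there is a pair $(A,\pi)$ with $p_*\le p_0\le3p_*$ and*
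$$
|I^+|\ge c\min(1,\beta/p_*).
$$
*Conversely, (2) satisfies $|I^+|\le C(\beta/p_0)\log^6N$ whenever this bound is at most one.*

**Example 1 (MAR).** Suppose that $\gamma=0$ and there is one ordinal scale. Then $\chi(K)<2K$. By (8) below, the bias of (2) is at most $C\log^2N/n$ for any number of classes, even if almost none of them contains a tested individual.

**Example 2 (MNAR).** Suppose that the probabilities $\pi_{si}$ increase with the symptoms $s$ for each infection status $i$, and that $1-\gamma\le\pi_{s0}/\pi_{s1}\le1$. Then (1) holds. The MNAR simulation of Hössjer et al. (2022) has $\gamma=1/3$.

**Example 3 (Several laboratories).** Suppose that laboratory $l$ serves $N_l$ individuals, ordered by one scale, and that different laboratories are incomparable. Then $b(k)=\sum_l\min(N_l,k)$.

**Remark 1 (Confidence intervals).** The right side $\omega$ of (8) is known to the analyst, and the variance of (2) is at most $2/n$. By Chebyshev's inequality, $\hat p_0^{\,\mathrm{str}}\pm\{\omega+(2/(\alpha n))^{1/2}\}$ has coverage at least $1-\alpha$ for every $N$.

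**Remark 2 (A logarithm is needed).** Stack $J=\lfloor\log_2(1/\varepsilon)\rfloor$ antichains of size $w\ge k$ on top of a chain, each layer entirely above the previous one. Then $b(k)=w$. In layer $j=1,\ldots,J$, apply the two-point construction of Appendix B with probabilities $2^{j-1}\varepsilon$ and $2^j\varepsilon$. This gives $\mathrm{Bias}^*\ge J\beta/6$ even for $\gamma=0$. The next section gives populations for which the lower bound in (4) is attained.

## 4. Asymptotics

Let $\gamma=0$, and let a profile be $(l,\mathbf u)$, with a laboratory $l\in\{1,\ldots,L\}$ and symptoms $\mathbf u\in[0,1)^d$. Profiles are ordered coordinatewise within a laboratory and are incomparable across laboratories.

Call the population *regular*, with constant $\kappa\ge2$ and resolution $h_0$, if every half-open cube in $[0,1)^d$ of side $h\ge h_0$ contains between $\kappa^{-1}Nh^d/L$ and $\kappa Nh^d/L$ individuals of each laboratory. It is assumed that
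$$
L\le n\log n,\qquad h_0^d\le\frac{L}{n\log^{d+6}N}. \tag{5}
$$
For instance, one individual at each point of an equally spaced grid gives $\kappa=2^d$ and $h_0^d=L/N$. The second condition then reads $\varepsilon\le\log^{-d-6}N$. In this section, constants depend only on $d$ and $\kappa$.

The optimal estimator learns $1/\pi_x$ from growing groups of individuals above $x$. Fix an integer $r\ge1$, and for $\ell\ge1$ put
$$
h_\ell=2^\ell h_0,\qquad m_\ell=2^{d\ell}\Big\lceil\frac{Nh_0^d}{\kappa L}\Big\rceil,\qquad r_\ell=\min\big(r,\lfloor2^{d(\ell-1)/5}\rfloor\big).
$$
Define a polynomial $Q_\ell$ of degree $r_\ell-1$, a rescaled Fejér kernel, and its companion $H_\ell$ by
$$
Q_\ell(8r_\ell\sin^2\phi)=\Big(\frac{\sin r_\ell\phi}{r_\ell\sin\phi}\Big)^2,\qquad H_\ell(\lambda)=\frac{1-Q_\ell(\lambda)}{\lambda}.
$$
For a polynomial $P$, let $\tilde P(j)$ be obtained by replacing each power $\lambda^i$ with $j(j-1)\cdots(j-i+1)$.

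Let $x$ have symptoms $\mathbf u$. Stage $\ell$ is *available* to $x$ if no coordinate of $\mathbf u$ exceeds $1-4h_\ell$. In that case fix two lists of $m_\ell$ individuals from the laboratory of $x$:
$$
F_\ell\ \text{ in }\ \mathbf u+[2h_\ell,3h_\ell)^d,\qquad G_\ell\ \text{ in }\ \mathbf u+[3h_\ell,4h_\ell)^d.
$$
Regularity makes this possible. Let $X_\ell$ be the number tested in $F_\ell$, and let $Z_\ell$ indicate that nobody in $G_\ell$ is tested. Let $\tau_\ell$ be the position of the first tested member of $G_\ell$, with $\tau_\ell=m_\ell$ if there is none. Put
$$
R_\ell=Z_\ell\tilde Q_\ell(X_\ell),\qquad
V_\ell=\tau_\ell+Z_\ell\sum_{z\in F_\ell}\tilde H_\ell(X_\ell-T_z),\qquad
W_x=\sum_{\ell\text{ available}}V_\ell\prod_{j<\ell}R_j. \tag{6}
$$
The estimator $\hat p_0^{(r)}$ is the truncation to $[0,1]$ of
$$
\frac1N\sum_xT_xy_xW_x. \tag{7}
$$
For $r=1$, the weight $W_x$ is simply a waiting time. For $r>1$, the polynomial reduces the bias. The factor $Z_\ell$ switches the polynomial off where testing is too frequent for it to be stable.

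**Theorem 3.** *For a regular population satisfying (5),*
$$
\mathrm{RMSE}^*\ge c\Big\{n^{-1/2}+\Big(\frac{L}{n\log n}\Big)^{1/d}\Big\},
$$
*and for every integer $1\le r\le\log n$,*
$$
\sup_{A,\pi}\{E(\hat p_0^{(r)}-p_0)^2\}^{1/2}\le C\Big\{e^{Cr}n^{-1/2}+\Big(\frac L{nr}\Big)^{1/d}\Big\}.
$$
*The lower bound is therefore attained up to a constant if $L\le\kappa n^{1-d/2}$ or $L\ge n^{1-d/2+1/\kappa}$. In particular, for one laboratory,*
$$
\mathrm{RMSE}^*\asymp\begin{cases}n^{-1/2},&d=1,2,\\ (n\log n)^{-1/d},&d\ge3.\end{cases}
$$

Post-stratification, inverse probability weighting and maximum entropy calibration on symptoms all use nonnegative weights. None of them can gain the logarithm.

**Proposition 1.** *In Theorem 3, let $L\le n$ and let $N$ be large. Every estimator of the form (7), with nonnegative weights that are functions of $(T_z)_{z\in\mathcal X}$, has worst-case bias at least $c(L/n)^{1/d}$.*

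**Remark 3 (Many laboratories).** Under (5), consistent estimation is possible exactly when $L=o(n\log n)$. This includes situations in which most laboratories perform no test.

**Example 4 (Ordinary width is not enough).** A $\sqrt N\times\sqrt N$ symptom grid in one laboratory has width $\sqrt N$. So do $\sqrt N$ laboratories, each with a chain of $\sqrt N$ individuals. Take $\varepsilon=N^{-2/3}$ and $N$ large. The first population has $\mathrm{RMSE}^*\asymp n^{-1/2}$. The second has $\beta=1$, so no estimator is consistent.

## 5. Numerical illustration

An exact calculation shows the mechanism behind the lower bounds. Let each laboratory serve two individuals with the same symptoms. Independently across laboratories, let their common testing probability be $0.2$, $0.6$ or $1$, with probabilities $15/28$, $10/28$ and $3/28$. In scenario I, both individuals are infected exactly when the testing probability is $0.2$ or $1$. In scenario II, both are infected exactly when it is $0.6$.

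**Table 1.** Distribution of the data from one laboratory, and mean prevalence.

| Scenario | No test | One test, positive | One test, negative | Two positive | Two negative | Prevalence |
|---|---|---|---|---|---|---|
| I | 28/70 | 12/70 | 12/70 | 9/70 | 9/70 | 9/14 |
| II | 28/70 | 12/70 | 12/70 | 9/70 | 9/70 | 5/14 |

The data are missing at random and the class sizes are known. Even so, every estimator has worst-case bias at least $1/7$, however many laboratories there are.

## 6. Discussion

Knowing only the direction of self-selection gives the accuracy of a random sample, up to a constant, for one or two regular symptom scales. In general, its value is set by the fraction of the population that can be placed in small incomparable groups.

Three questions remain open. First, the power of the logarithm needed in Theorem 2 is only located between one and six. Second, Theorem 3 leaves a factor of at most $(\log n)^{1/d}$ when $L$ is slightly above $n^{1-d/2}$. Its constants are also not optimized, so the gain from signed weights is asymptotic. Third, class sizes were assumed known and tests exact. The lower bounds continue to hold when class sizes are unknown, but attaining them then requires information about the untested.

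## Appendix A: Proof of Theorem 1

Let $D_1,D_2,\ldots$ attain $b(k)$. A block chain that meets only one $D_j$ contains at most $k$ members of their union. Suppose instead that it contains $x\in D_i$ and $x'\in D_j$ with $i\neq j$. These two are incomparable, so they lie in the same block. Every other member of the union in this chain is incomparable with $x$ or $x'$, so it lies in that block too. Hence $b(k)\le qk+|B_0|$.

For the upper bound, order each class linearly. This gives a partial order $\le$ on $\mathcal X$ with the same comparable pairs as $\preceq$. Given $Y\subset\mathcal X$ and $x,z\in Y$, write $x\ll z$ if more than $k$ members $v$ of $Y$ satisfy $x\le v\le z$. This is a strict partial order on $Y$.

*Step 1. Every $\ll$-antichain $V\subset Y$ has size at most $\Lambda=4e^2(1+\log_2N)^2b(k)$.*

For $x\in V$, let $d_x^-$ and $d_x^+$ count the members of $V$ that are $\le x$ and $\ge x$. For some $i,j\ge0$, at least $|V|/(1+\log_2N)^2$ individuals satisfy
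$$
2^i\le d_x^-<2^{i+1},\qquad 2^j\le d_x^+<2^{j+1}.
$$
Draw independent Bernoulli samples $V^-$ and $V^+$ from $V$, at rates $2^{-i-1}$ and $2^{-j-1}$. Call $x\in V$ *good* if exactly one $z^-\in V^-$ has $z^-\le x$ and exactly one $z^+\in V^+$ has $z^+\ge x$. Give it the label $(z^-,z^+)$.

If $1/2\le mt\le1$, then $mt(1-t)^{m-1}\ge1/(2e)$. So each of the individuals above is good with probability at least $1/(4e^2)$. Fix samples with at least $|V|/\{4e^2(1+\log_2N)^2\}$ good individuals.

Those with a given label lie between $z^-$ and $z^+$. There are at most $k$ of them, because $V$ is a $\ll$-antichain. If $x\le x'$ are both good, then $z^-(x)\le x'$ and $z^+(x')\ge x$, so their labels agree. The labels therefore divide the good individuals into pairwise incomparable sets of size at most $k$. Their total number is at most $b(k)$, which proves Step 1.

*Step 2. Greedy removal.*

Start with $Y=\mathcal X$ and continue while $|Y|\ge2\Lambda$. A finite order whose longest chain has $t+1$ elements is a union of $t+1$ antichains (Mirsky, 1971). By Step 1, there is thus a chain $x_0\ll\cdots\ll x_t$ with $t\ge|Y|/(2\Lambda)$.

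Choose $k$ individuals from each set $\{v\in Y:x_{j-1}\le v<x_j\}$. They form a block chain. Removing it multiplies $|Y|$ by at most $e^{-k/(2\Lambda)}$.

If $q\ge1$ chains are removed, then $(q-1)k\le2\Lambda\log N$ and $k\le b(k)\le\Lambda$. The remainder has fewer than $2\Lambda$ members. Hence $\chi(k)\le\Lambda(3+2\log N)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### Upper bounds

Consider a block $B$ whose smallest and largest probabilities are $\pi^-$ and $\pi^+$. For $x\in B$, put
$$
w_x=KE\Big(\frac{T_x}{N_{TB}}\Big)=K\pi_x\int_0^1\prod_{z\in B\setminus\{x\}}(1-t\pi_z)\,dt\ \ge\ \vartheta:=\frac{\pi^-}{\pi^+}\big(1-e^{-K\varepsilon}\big).
$$
Since $\sum_{x\in B}w_x\le K$, it follows that $|\sum_{x\in B}y_x(w_x-1)|\le K(1-\vartheta)$.

The function $\sigma_x=\min_{z\succeq x}\pi_z$ is monotone, takes values in $[\varepsilon,1]$, and satisfies $(1-\gamma)\pi_x\le\sigma_x\le\pi_x$. Therefore
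$$
1-\vartheta\le\gamma+n^{-2}+\log\frac{\max_B\sigma}{\min_B\sigma}.
$$
Along a block chain the logarithms add up to at most $\log(1/\varepsilon)$. Hence
$$
|E(\hat p_0^{\,\mathrm{str}})-p_0|\le\gamma+n^{-2}+\frac{|B_0|+qK\log(1/\varepsilon)}N. \tag{8}
$$
Now $b(K)\le\lceil2\log^2n\rceil b(k)$ and $\beta\ge k/N\ge n^{-2}$. Theorem 1 gives the upper bound in (3).

Changing $T_x$ changes $N_{TB1}/N_{TB}$ by at most $1/(1+N_{TB}-T_x)$. The inequality of Efron and Stein (1981) gives
$$
\operatorname{Var}\frac{N_{TB1}}{N_{TB}}\le\sum_{x\in B}\pi_xE(1+N_{TB}-T_x)^{-2}=E\frac{1\{N_{TB}\ge1\}}{N_{TB}}\le E\frac2{1+N_{TB}}\le\frac2{K\varepsilon}.
$$
There are at most $N/K$ independent blocks, so (2) has variance at most $2/n$. This proves the upper bound in (4).

### Lower bounds

The three terms are treated separately.

*Sampling noise.* Let $\pi\equiv\varepsilon$. Draw $\theta$ uniformly from $[0,1]$ and, given $\theta$, draw the $y_x$ as independent Bernoulli$(\theta)$ variables. Given $t$ tests, the expected posterior variance of $\theta$ is $1/\{6(t+2)\}$. That of $p_0$ is therefore at least $(1-t/N)^2/\{6(t+2)\}$. This function is convex in $t$, and $E(t)=n$. The Bayes risk is thus at least $1/(40n)$.

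*The two-point construction.* Independently for each $x$, let $\pi_x=\varepsilon$ with probability $1/(2-\gamma)$, and let $\pi_x=\varepsilon/(1-\gamma)$ otherwise. Under one prior the infected are those of the first type, and under the other they are those of the second type. Under both, a positive and a negative test each have probability $\varepsilon/(2-\gamma)$. The mean prevalences differ by $\gamma/(2-\gamma)$, so $\mathrm{Bias}^*\ge\gamma/4$.

*The block width.* This term follows from the next lemma.

**Lemma 1.** *Under the assumptions of Theorem 2, there is a set $U$ with $|U|\ge b(k)$ and the following property. Let $D\subset U$ have $|D|\ge|U|/(2n)$, and fix the infection statuses outside $D$. Every estimator with values in $[0,1]$ has absolute bias at least $c|D|/N$ for some statuses on $D$ and some monotone $\pi\ge\varepsilon$.*

*Proof.* Let $D_1,D_2,\ldots$ attain $b(k)$. Their hulls
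$$
\{z:x\preceq z\preceq x'\text{ for some }x,x'\in D_j\}
$$
are pairwise incomparable unions of classes. List the classes of the $j$th hull in an order compatible with $\preceq$. Let $U_j$ be the shortest initial segment with at least $|D_j|$ individuals. Then $|U_j|\le m:=2k-1$, and $U=\bigcup_jU_j$ contains everyone who lies between two of its members.

For $\varepsilon<a\le1$, define $\pi_x=a$ if $x\notin U$ lies above a member of $U$, and $\pi_x=\varepsilon$ for all other $x\notin U$. Any choice of constants in $[\varepsilon,a]$ on the sets $U_j$ then makes $\pi$ monotone.

Let $C_0\ge160$ be a constant, chosen below. If $m\le\lceil C_0\log n\rceil$, put $r=m$ and $a=1$. Otherwise put $r=\lceil C_0\log n\rceil$ and $a=r/(20m)$. Either $m=1$ or $m\le4/(\varepsilon\log n)$, so in all cases
$$
\varepsilon/a\le1/2,\qquad r^2\varepsilon/a\le80(C_0+1).
$$

Let $t_0<\cdots<t_r$ be the extremal points of the Chebyshev polynomial of degree $r$ on $[\varepsilon,a]$. Let $\omega_i$ be the value at zero of the $i$th Lagrange basis polynomial for these points. Then $\sum_i\omega_iP(t_i)=P(0)$ whenever $\deg P\le r$, and the $\omega_i$ alternate in sign. Taking $P$ to be the Chebyshev polynomial gives
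$$
\frac1\delta:=\sum_i|\omega_i|\le\Big(\frac{1+\sqrt{\varepsilon/a}}{1-\sqrt{\varepsilon/a}}\Big)^r\le e^{3r\sqrt{\varepsilon/a}}\le e^{27\sqrt{C_0+1}}.
$$

Independently for each $j$, give $U_j$ the testing probability $t_i$ with probability $\delta|\omega_i|$. Under the first prior, all of $D\cap U_j$ is infected if $\omega_i>0$, and none of it otherwise. Under the second prior the rule is reversed. The mean prevalences differ by $\delta|D|/N$.

Let $P_{t,1}$ and $P_{t,0}$ be the laws of the data from $U_j$ at testing probability $t$, with $D\cap U_j$ infected or not. Each is a polynomial in $t$. The coefficient of $t^v$ is a signed measure of total variation norm at most $2^v\binom{|U_j|}v$. The constant terms agree, because nobody is tested when $t=0$.

The laws of these data under the two priors differ by $\delta\sum_i\omega_i(P_{t_i,1}-P_{t_i,0})$, in which all powers $v\le r$ cancel. If $r=m$, the laws are equal. Otherwise their total variation distance is at most
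$$
\sum_{v>r}\binom{|U_j|}v(2a)^v\le\frac{|U_j|}m\sum_{v>r}\Big(\frac{2ema}v\Big)^v\le\frac{|U_j|}me^{-r}.
$$
Since $m\ge1/(\varepsilon\log n)$, the distance for the full data is at most
$$
\frac{|U|}me^{-r}\le\frac{|U|}Nn^{2-C_0}\le2\cdot3^{3-C_0}\frac{|D|}N\le\frac{\delta|D|}{2N},
$$
once $C_0$ is a large enough absolute constant.

The two prior means of the estimator differ by at most this distance. Some pair $(A,\pi)$ therefore has absolute bias at least $\delta|D|/(4N)$. ∎

Taking $D=U$ completes the proof of Theorem 2, since $\mathrm{RMSE}^*\ge\mathrm{Bias}^*$.

For Corollary 1, take $|D|=\min(|U|,\lfloor p_*N\rfloor)$ and infect exactly $\lceil p_*N\rceil$ individuals outside $D$. As $p_*N\ge N/n\ge2$, Lemma 1 applies and $p_*\le p_0\le3p_*$. The lower bound follows from $|\log t|\ge\log(1+|t-1|)$. The upper bound follows from (3) and $|\log t|\le2|t-1|$ for $|t-1|\le1/2$. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

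### Lower bounds

For $h_0\le h\le1$, consider the grid cubes of side $h$ with indices in $\{0,\ldots,\lfloor1/h\rfloor-1\}^d$. Cubes with the same index sum are pairwise incomparable, and some sum is shared by at least $\lfloor1/h\rfloor^{d-1}/d$ cubes. Take these cubes in every laboratory. Their union $U$ has at least $cNh$ members and contains everyone between two of its members.

For Theorem 3, take $h^d=L/(\kappa n\log n)$. For large $N$, (5) gives $h\ge h_0$, so every cube of side $h$, and every class, has at most $k$ members. Thus $\beta\ge ch$, and Theorem 2 applies. For bounded $N$, the sampling noise bound suffices.

For Proposition 1, take $h^d=L/(10\kappa n)$, so that each cube has at most $1/(10\varepsilon)$ members. Give each cube the testing probability $\varepsilon$ or $2\varepsilon$ by an independent fair coin. Extend $\pi$ as in Lemma 1, with $a=2\varepsilon$.

For $x\in U$, let $f_x(t)$ be the mean of $T_xW_x$ given that its cube receives $t$. Every testing pattern of that cube with $T_x=1$ is at least $2(1-1/5)$ times as likely under $2\varepsilon$ as under $\varepsilon$. Since $W_x\ge0$, this gives $f_x(2\varepsilon)\ge\frac85f_x(\varepsilon)$, and so
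$$
|f_x(\varepsilon)-1|+|f_x(2\varepsilon)-1|\ge3/8.
$$
By Jensen's inequality, some $\pi$ has $\sum_{x\in U}|E(T_xW_x)-1|\ge3|U|/16$. Let $A$ consist of those with positive deviations, or of those with negative deviations. One of these choices gives absolute bias at least $3|U|/(32N)$. ∎

### A lemma on polynomials

**Lemma 2.** *Let $P$ have degree at most $r$, and let $\|P\|$ be its supremum norm on $[0,8r]$.*

*(a) For all $t>0$ and integers $j\ge0$, $|\tilde P(j)|\le\|P\|e^{r/(4t)}(1+t)^j$.*

*(b) Let $m\ge2r^2$. Let $X$ be a sum of at most $m$ independent Bernoulli variables with means $\pi_z\le8r/m$, and put $\lambda=E(X)$. Then*
$$
|E\tilde P(X)-P(\lambda)|\le(e^{4r^4/m}-1)\|P\|.
$$

*Proof.* The Markov brothers' inequality (Rivlin, 1990) bounds the $i$th derivative of a polynomial of degree $r$ on $[-1,1]$ by $r^{2i}/(2i-1)!!$ times its supremum norm. Rescaling gives $\|P^{(i)}\|\le(r/4)^i\|P\|/i!$. Since $\tilde P(j)=\sum_i\binom jiP^{(i)}(0)$ and $(r/4)^i/i!\le t^ie^{r/(4t)}$, part (a) follows.

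Let $\partial$ be differentiation on polynomials of degree at most $r$, so that $\|\partial\|\le r/4$. The mean of $\binom Xi$ is the $i$th elementary symmetric function of the $\pi_z$, and $e^{\lambda\partial}$ is translation by $\lambda$. Hence
$$
E\tilde P(X)=\Big(\prod_z(1+\pi_z\partial)P\Big)(0)=\Big(\prod_z\big[(1+\pi_z\partial)e^{-\pi_z\partial}\big]P\Big)(\lambda).
$$
Here $\lambda\le8r$ and $\pi_z\|\partial\|\le2r^2/m\le1$. By its power series, each bracket differs from the identity by at most $(\pi_z\|\partial\|)^2\le4r^4/m^2$ in norm. This proves (b). ∎

### Bias of (7)

Fix $x$. The groups $x,F_1,G_1,F_2,G_2,\ldots$ are strictly increasing. The stages are therefore independent of each other and of $T_x$. Write
$$
k_\ell=r_\ell m_\ell,\qquad v_\ell=m_\ell\min_{G_\ell}\pi,\qquad\pi_\ell^+=\max_{G_\ell}\pi,\qquad\eta_\ell=e^{4r_\ell^4/m_\ell}-1.
$$
All probabilities in $F_\ell$ lie in $[\pi_x,v_\ell/m_\ell]$. Also $m_\ell\ge2r_\ell^5$ and $\eta_\ell\le C2^{-\ell/5}$. On $[0,8r_\ell]$,
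$$
0\le Q_\ell(\lambda)\le\min\{1,8/(r_\ell\lambda)\},\qquad|H_\ell(\lambda)|\le r_\ell/4.
$$

*Step 1. One stage.* For $z\in G_\ell$, let $c_z$ indicate that no earlier member of the list is tested. For $z\in F_\ell$, let $c_z=Z_\ell\tilde H_\ell(X_\ell-T_z)$. Then $c_z$ is independent of $T_z$, and $\sum_zc_z=V_\ell$. The identity $\tilde Q_\ell(j)=1-j\tilde H_\ell(j-1)$ gives $\sum_zT_zc_z=1-R_\ell$. Thus
$$
\Delta_\ell:=1-E(R_\ell)-\pi_xE(V_\ell)=\sum_z(\pi_z-\pi_x)E(c_z). \tag{9}
$$
The following bounds hold:
$$
|E(R_\ell)|\le e^{-m_\ell\pi_x/8}\Big[\min\Big(1,\frac8{k_\ell\pi_x}\Big)+\eta_\ell\Big],\qquad|E(c_z)|\le Cr_\ell. \tag{10}
$$
To see this, note that $E(Z_\ell)\le e^{-v_\ell}$. If $v_\ell\le8r_\ell$, then (10) follows from Lemma 2(b). If $v_\ell>8r_\ell$, then Lemma 2(a) with $t=1/4$ gives
$$
|E(R_\ell)|\le e^{-v_\ell+r_\ell+v_\ell/4}\le e^{-v_\ell/8}e^{-v_\ell/2},
$$
and $e^{-v_\ell/2}\le8/v_\ell^2\le1/(k_\ell\pi_x)$. The same calculation gives $|E(c_z)|\le r_\ell/4$ on $F_\ell$.

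Applying (10) to the two expressions in (9) yields
$$
|\Delta_\ell|\le C\min\{1+k_\ell\pi_x,\ k_\ell(\pi_\ell^+-\pi_x)\}. \tag{11}
$$

*Step 2. Earlier stages damp later ones.* For $\ell\ge2$,
$$
\prod_{j<\ell}|E(R_j)|\le C(1+k_\ell\pi_x)^{-4}. \tag{12}
$$
Indeed, $2\le k_{j+1}/k_j\le8^d$. Put $\theta=8^{-4d}$, and choose a constant $j_0$ with $\eta_j\le\theta/2$ for $j\ge j_0$. Let $j_1$ be the first $j\ge j_0$ with $k_j\pi_x\ge16/\theta$. Then $k_{j_1}\pi_x\le C(1+m_1\pi_x)$, so
$$
1+k_\ell\pi_x\le C\,8^{d(\ell-j_1)_+}(1+m_1\pi_x).
$$
By (10) and $\prod_j(1+\eta_j)\le C$, the product in (12) is at most $Ce^{-m_1\pi_x/8}\theta^{(\ell-j_1)_+}$. This proves (12).

*Step 3. Few individuals lie near a jump.* Put $t=4h_\ell$. For every $v$, at most $CNt$ individuals have stage $\ell$ available and $\pi_x\le v<\pi_\ell^+$. Moreover, stage $\ell$ is unavailable to at most $CNt$ individuals.

Both claims are trivial if $t>1$. Otherwise divide $[0,1)^d$ into cells of side $1/\lfloor1/t\rfloor\in[t,2t]$. These form at most $dt^{1-d}$ diagonals in the direction $(1,\ldots,1)$, and each cell has at most $CNt^d/L$ members per laboratory.

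If $x'$ lies at least two cells above $x$ on the same diagonal and in the same laboratory, then $x'$ lies above the list $G_\ell$ of $x$. So $x$ and $x'$ cannot both be counted for the same $v$, and at most two cells per diagonal contribute. Stage $\ell$ can be unavailable only in the last cell of a diagonal. Both claims follow.

*Step 4. Summation.* If $J$ stages are available to $x$, telescoping gives
$$
1-\pi_xE(W_x)=\prod_{j\le J}E(R_j)+\sum_{\ell\le J}\Delta_\ell\prod_{j<\ell}E(R_j). \tag{13}
$$
Since $r_1=1$, we have $H_1=0$ and $\sum_z\pi_zE(c_z)\le1$ at the first stage. Thus
$$
0\le\Delta_1\le1-\pi_x/\pi_1^+\le\int_{\pi_x}^{\pi_1^+}\frac{dv}v.
$$
For $\ell\ge2$, (11) and (12) give
$$
\Big|\Delta_\ell\prod_{j<\ell}E(R_j)\Big|\le C\int_{\pi_x}^{\pi_\ell^+}\frac{k_\ell\,dv}{(1+k_\ell v)^4},
$$
as is seen by restricting the integral to $1+k_\ell v\le2(1+k_\ell\pi_x)$.

Sum over $x$ and apply Step 3 under the integrals. For the first term of (13), use (12) and the second claim of Step 3, with $\ell=J+1$. This gives
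$$
\frac1N\sum_x|1-\pi_xE(W_x)|\le Ch_0\log N+C\sum_{\ell\ge2}h_\ell(1+k_\ell\varepsilon)^{-3}. \tag{14}
$$

Let $h=\{L/(nr)\}^{1/d}$. By (5), $(h/h_0)^d\ge\log^{d+5}N$. So $h_0\log N\le h$, and $r_\ell=r$ whenever $h_\ell\ge2h$. For those $\ell$, $k_\ell\varepsilon\ge(h_\ell/h)^d/\kappa$. Splitting the series at $h_\ell=2h$ shows that (14) is at most $Ch$. This bounds the bias of (7).

### Variance of (7)

By Lemma 2(a), for every $t>0$,
$$
E(R_j^2)\le\exp\{-v_j+r/(2t)+(2t+t^2)v_j\}.
$$
Take $t=(r/v_j)^{1/3}$ if $v_j\le r$, and $t=1/5$ otherwise. In both cases the exponent is at most $-v_j/2+4r^{2/3}v_j^{1/3}$. Monotonicity gives $v_{j+1}\ge2v_j$. Hence, for $\ell\ge2$,
$$
\prod_{j<\ell}E(R_j^2)\le\exp\big(-v_{\ell-1}/2+20r^{2/3}v_{\ell-1}^{1/3}\big)\le\exp(Cr-m_{\ell-1}\pi_x/4).
$$

The variable $\tau_\ell$ is at most $m_\ell$, and is stochastically smaller than a geometric variable with parameter $\pi_x$. Lemma 2(a) with $t=1/5$ gives $\|c_z\|_2\le e^{Cr-m_\ell\pi_x/4}$ on $F_\ell$. So $\|V_\ell\|_2\le e^{Cr}\min(m_\ell,1/\pi_x)$.

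Define $\xi_{x\ell}=\pi_xV_\ell\prod_{j<\ell}R_j$ for available stages, and $\xi_{x\ell}=0$ otherwise. With $m_0=0$,
$$
\|\xi_{x\ell}\|_2\le e^{Cr}\min(1,m_\ell\pi_x)\,e^{-m_{\ell-1}\pi_x/8}. \tag{15}
$$
Summing over $\ell$ gives $\|W_x\|_2\le e^{Cr}/\pi_x$. Now write
$$
\sum_xT_xy_xW_x=\sum_x(T_x-\pi_x)y_xW_x+\sum_\ell\sum_xy_x\xi_{x\ell}.
$$

The terms of the first sum are centered and uncorrelated, because $W_x$ depends only on individuals strictly above $x$. Its variance is at most $\sum_x\pi_xE(W_x^2)\le e^{Cr}N/\varepsilon$.

For fixed $\ell$, the variable $\xi_{x\ell}$ depends only on the cube of side $4h_\ell$ with lower corner at $x$. By regularity, it is independent of $\xi_{x'\ell}$ for all but $Cm_\ell$ individuals $x'$. By (15), the standard deviation of the second sum is at most
$$
e^{Cr}\sum_\ell(Nm_\ell)^{1/2}e^{-m_{\ell-1}\varepsilon/8}\le e^{Cr}(N/\varepsilon)^{1/2}.
$$
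The last step uses $m_1\varepsilon\le2^d\kappa nh_0^d/L\le C$.

Thus (7) has variance at most $e^{Cr}/n$. Truncation cannot increase the error, so the upper bound of Theorem 3 follows.

Finally, if $L\le\kappa n^{1-d/2}$, take $r=1$. If $L\ge n^{1-d/2+1/\kappa}$, then $(L/n)^{1/d}\ge n^{-1/2+1/(\kappa d)}$. Take $r=\max(1,\lfloor c\log n\rfloor)$, with $c$ small enough that $e^{Cr}=O(n^{1/(2\kappa d)})$. In both cases the upper and lower bounds agree up to a constant. ∎
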